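\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Spectral Dissipation in Regime-Switching Games without Reversibility or a Common Invariant Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the outer layer of the games-in-games model of Pan and Zhu, in which two players with finitely many actions contest the generator of an $N$-state regime process. Their theorem shows that the spectral gap of the played generator dissipates disagreement between regime values, provided the played generators are irreducible and reversible with respect to one common distribution. We prove a dissipation estimate without any of these assumptions. It holds in the oscillation seminorm, for every integrable source and all nonnegative entropy temperatures. Its rate is the played gap divided by a constant $C_N\le\exp(O(N^7\log N))$ that depends on $N$ alone. The same constant appears as a prefactor, and the Riccati and entropy parts of the source are charged separately. Two constructions explain these changes. With four regimes, the estimate with the two parts combined fails for every constant, even in the linear-quadratic model. Over the class covered by our theorem, which includes zero temperature and general sources, the constant must be at least $2^{N/9}$ for large $N$.
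\end{abstract}

\section{Introduction}

A regime-switching system couples a continuous state to a finite Markov chain of operating modes. In security and market applications the chain may itself be contested, with an attacker pushing it toward costly modes and a stabilizer pushing back. Pan and Zhu \cite{PZ} model this situation by two nested games. In their linear-quadratic (LQ) specialization, a Riccati flow prices the risk of each regime, and an outer Hamilton-Jacobi-Isaacs (HJI) equation turns these prices into continuation values and transition rates.

The outer players respond only to differences between continuation values, so the size of this \emph{disagreement} is the quantity to control. The main theorem of \cite{PZ} bounds it by the running source, discounted at the spectral gap of the generator played along the equilibrium path. The proof is an energy estimate in $L^2(\pi)$. It requires all played generators to be irreducible and reversible with respect to the same distribution $\pi$.

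This requirement excludes the most natural form of attack, since it says that play never changes the stationary occupancy of the regimes. With two regimes it forces the ratio of the two rates to stay constant. It is also hard to remove. Spectral estimates for time-inhomogeneous chains rely on an invariant measure that is fixed, stable or monotone in time \cite{SZ19,SCZ,Mou}, and mixing can be far slower when that measure fluctuates \cite{SCZ,OT}. Results on the long-time behavior of value functions use Dobrushin coefficients or connectivity conditions in place of the played gap \cite{GQ,AGH,AGNT,GM}.

This paper shows that optimality of the played generator can replace the structural assumptions. The saddle-point property makes the source-free value flow nonexpansive in a norm whose unit ball is a polytope. From this fact we build a Lipschitz Lyapunov function that takes over the role of the $L^2(\pi)$ norm. We obtain three results.

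\begin{enumerate}
\item We prove that the played gap dissipates disagreement in every finite outer game, with no assumption of irreducibility, reversibility or a common invariant distribution (Theorem~\ref{thm:main}). The rate and the prefactor lose a factor $C_N$, which is independent of the rates, action sets, temperatures and horizon. The Riccati source and the entropy cost enter through separate norms.
\item We show that this separation is forced. The estimate of \cite{PZ} uses the norm of their sum. Without the structural assumptions it fails in the LQ model with four regimes, whatever constant is allowed (Proposition~\ref{prop:cancel}).
\item We show that $C_N\le\exp(O(N^7\log N))$ is admissible, and that every admissible constant is at least $2^{N/9}$ for large $N$ (Proposition~\ref{prop:lower}). The lower bound uses zero temperature and a general source.
\end{enumerate}

Section~\ref{sec:problem} sets up the outer game, and Section~\ref{sec:lyap} constructs the Lyapunov function. Section~\ref{sec:main} proves the dissipation theorem, applies it to the LQ model and compares it with earlier estimates. Section~\ref{sec:sharp} gives the two constructions, and Section~\ref{sec:concl} closes with open questions.

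\section{Problem Formulation}\label{sec:problem}

Consider $N\ge2$ regimes and finite action sets $\mathcal A_D$ and $\mathcal A_A$ for the minimizing stabilizer and the maximizing attacker. As in \cite{PZ}, mixed actions $(f,g)$ in regime $i$ produce the rates
\[
\mu_{ij}(f,g)=\bar\mu_{ij}+f^\top\Lambda_{ij}g\ge0\quad(j\ne i),\qquad \mu_{ii}=-\sum_{j\ne i}\mu_{ij}.
\]
For temperatures $\tau_D,\tau_A\ge0$, the entropy cost and the outer Hamiltonian are
\begin{align}
\mathcal E(f,g)&=\tau_D\sum_a f_a\log f_a-\tau_A\sum_a g_a\log g_a,\notag\\
H_i(k)&=\min_{f\in\Delta(\mathcal A_D)}\max_{g\in\Delta(\mathcal A_A)}
\Bigl\{\sum_{j\ne i}\mu_{ij}(f,g)(k_j-k_i)+\mathcal E(f,g)\Bigr\},\qquad k\in\R^N.\label{eq:H}
\end{align}
The objective is continuous and convex--concave, so it has a saddle point. If both temperatures are positive, the saddle point is unique and hence continuous in $k$. In that case $\Pi^*_\tau(k)$ denotes the generator it selects. Throughout, $s\in[0,T]$ is backward time.

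\begin{definition}[Equilibrium path]\label{def:path}
Let $b:[0,T]\to\R^N$ be integrable. An \emph{equilibrium path with source $b$} is an absolutely continuous solution of
\begin{equation}\label{eq:flow}
\dot k(s)=b(s)+H(k(s)),
\end{equation}
together with a measurable choice of saddle points $(f_i(s),g_i(s))$ in \eqref{eq:H} at $k(s)$. Its \emph{played generator} and \emph{played entropy cost} are $\Pi(s)=[\mu_{ij}(f_i(s),g_i(s))]$ and $e_i(s)=\mathcal E(f_i(s),g_i(s))$. Thus
\begin{equation}\label{eq:split}
H(k(s))=\Pi(s)k(s)+e(s).
\end{equation}
\end{definition}

In the \emph{LQ model} of \cite{PZ}, the temperatures are positive, $k(0)=0$ and $b_i=\Tr P_i$. The symmetric matrices $P_i$ solve, jointly with \eqref{eq:flow},
\begin{equation}\label{eq:riccati}
\dot P_i=\mathcal R_i(P_i)+\sum_{j\ne i}\Pi_{ij}(s)(P_j-P_i),\qquad
\mathcal R_i(P)=Q_i+A_i^\top P+PA_i-P\Sigma_i^{ctrl}P,
\end{equation}
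with $P_i(0)=Q_{T,i}$. Here $Q_i,Q_{T,i}\succeq0$ and $\Sigma_i^{ctrl}=B_iR_i^{-1}B_i^\top-D_iS_i^{-1}D_i^\top$.

We measure disagreement by the oscillation
\[
\|z\|=\max_i z_i-\min_i z_i,
\]
which is a norm on the $(N-1)$-dimensional space $E=\R^N/\R\one$. Both $H$ and every generator act on $E$. The \emph{spectral gap} $\lambda_2(\Pi)\ge0$ is the smallest real part of an eigenvalue of $-\Pi$ on $E$. For an irreducible reversible generator this is the usual gap. Along an equilibrium path we write
\[
\Gamma(r,s)=\int_r^s\lambda_2(\Pi(u))\,du .
\]

\begin{remark}[The reversible estimate]
Suppose that a path of the LQ model stays in a compact set on which $\Pi^*_\tau$ is irreducible and reversible with respect to a single distribution $\pi$. With $z^\perp=z-(\pi^\top z)\one$, Theorem~1 of \cite{PZ} gives
\begin{equation}\label{eq:PZ}
\|k^\perp(s)\|_{L^2(\pi)}\le\int_0^s e^{-\Gamma(r,s)}\,\bigl\|(b(r)+e(r))^\perp\bigr\|_{L^2(\pi)}\,dr .
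\end{equation}
We make none of these assumptions.
\end{remark}

We need two known facts and include their short proofs. The first is the comparison principle.

\begin{lemma}[Nonexpansiveness]\label{lem:nonexp}
The map $H$ is globally Lipschitz and $H(0)=0$ in $E$. For every $\bar k\in\R^N$, the flow of $\dot z=H(\bar k+z)-H(\bar k)$ on $E$ fixes $0$ and is nonexpansive. If $\tau_D,\tau_A>0$, then $H$ is $C^1$ and $DH=\Pi^*_\tau$.
\end{lemma}

\begin{proof}
Let $(f,g)$ and $(f',g')$ be saddle points in regime $i$ at $k$ and $k'$, and put $z=k-k'$. The saddle inequalities give
\[
\sum_{j\ne i}\mu_{ij}(f,g')(z_j-z_i)\le H_i(k)-H_i(k')\le\sum_{j\ne i}\mu_{ij}(f',g)(z_j-z_i).
\]
This proves the Lipschitz bound. It also proves $DH=\Pi^*_\tau$ when the saddle point is continuous. Moreover, $H_i(k)\le H_i(k')$ whenever $z_i=\max_jz_j$. Hence the largest coordinate of the difference of two solutions is nonincreasing, and by symmetry the smallest is nondecreasing. At $k=0$ all regimes play the same game, so $H(0)\in\R\one$.
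\end{proof}

The second is a continuous-time form of Seneta's bound on the group inverse \cite{Sen}.

\begin{lemma}[Gap and velocity]\label{lem:seneta}
For every generator $\Pi$ and every $z$, we have $\lambda_2(\Pi)\|z\|\le(N-1)\|\Pi z\|$.
\end{lemma}

\begin{proof}
For $\alpha>0$ let $G=(\alpha I-\Pi)^{-1}$. Its rows sum to $1/\alpha$. The entry $G_{il}$ is the expected discounted time spent in $l$ starting from $i$, so $G_{il}\le G_{ll}$ by the strong Markov property. For all $y$, $i$ and $j$,
\[
(Gy)_i-(Gy)_j=\sum_l(G_{il}-G_{jl})\bigl(y_l-\min_p y_p\bigr)
\le\|y\|\sum_l(G_{ll}-G_{jl})=\|y\|\Bigl(\Tr G-\frac1\alpha\Bigr).
\]
The last factor is the sum of $1/(\alpha+\lambda)$ over the eigenvalues $\lambda$ of $-\Pi$ on $E$. It is therefore at most $(N-1)/(\alpha+\lambda_2(\Pi))$. Take $y=\alpha z-\Pi z$ and let $\alpha\downarrow0$.
\end{proof}

\section{Cross-Regime Lyapunov Function}\label{sec:lyap}

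By Lemma~\ref{lem:seneta}, a large gap forces the regime values to move. It does not force $\|k\|$ to decrease, since only the intermediate values may be moving. We therefore construct a function that decreases whenever the source-free flow moves at all. It must be Lipschitz, so that the source can raise it only in proportion to $\|b\|$.

Let $m=N(N-1)$. For each $z\in E$, one of the $m$ functionals $a(z)=z_i-z_j$, $i\ne j$, satisfies $a(z)=\|z\|$. We say that it \emph{norms} $z$. Define
\begin{equation}\label{eq:const}
\begin{gathered}
\kappa=3m(3m^m)^{2m},\qquad J=(1+8\kappa^2)^{N-1},\qquad \gamma=(1+16\kappa JN)^{-N},\\
K_N=1+\frac{4\kappa}{\gamma}\Bigl(1+\frac4\gamma\Bigr)^{N-1},\qquad C_N=(N-1)K_N .
\end{gathered}
\end{equation}
Since $\log\kappa=O(N^4\log N)$, we have $\log C_N=O(N^7\log N)$.

\subsection{Geometry of Source-Free Orbits}

For a continuous curve $x:[0,\infty)\to E$, write $\rho(t,t')=\|x(t)-x(t')\|$ and $d(t)=\rho(0,t)$. The curve is called \emph{nonexpansive} if $\rho(t+r,t'+r)\le\rho(t,t')$ for all $t,t',r\ge0$. In that case $\rho(t,t')\le d(|t-t'|)$, and $d$ is subadditive. Orbits of nonexpansive flows are nonexpansive curves.

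We first show that such a curve cannot come back close to its starting point. The proof adapts the additive-chain method used to bound periods of nonexpansive maps in polyhedral norms \cite{Sine,BW}. A discrete maximum principle controls the errors.

\begin{lemma}[No near returns]\label{lem:return}
Every nonexpansive curve in $E$ satisfies $d(t)\le\kappa\,d(t_*)$ for $0\le t\le t_*$.
\end{lemma}

\begin{proof}
Suppose not. After scaling, $\max_{[0,t_*]}d=1$ and $d(t_*)<\varepsilon:=1/\kappa$. For $t\le t_*$ and $h\ge0$,
\begin{equation}\label{eq:almost}
\rho(t,t+h)\ge\rho(t_*,t_*+h)\ge d(h)-\rho(0,t_*)-\rho(h,t_*+h)\ge d(h)-2\varepsilon .
\end{equation}

\emph{Step 1: an almost additive chain.} Let $R=m^m$. For $0\le j\le R$, let $t_j$ be the first time at which $d=j/R$. These times increase, and $\rho(t_i,t_j)\ge1/R$ for $i\neq j$. Color each pair $i<j$ by a functional norming $x(t_j)-x(t_i)$.

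We use the Erd\H{o}s--Szekeres argument. Label $j$ by the vector that records, for each color, the largest number of edges in an increasing path of that color ending at $j$. If $i<j$, the label of $j$ exceeds that of $i$ in the color of the pair. The $m^m+1$ labels are thus distinct, and some entry is at least $m$.

We obtain times $\sigma_0<\dots<\sigma_m$ among the $t_j$ whose consecutive increments are normed by one functional. Put $h_l=\sigma_l-\sigma_{l-1}$. Then $d(h_l)\ge1/R$, and by \eqref{eq:almost},
\begin{equation}\label{eq:chain}
d\Bigl(\sum_lh_l\Bigr)\ge\rho(\sigma_0,\sigma_m)=\sum_l\rho(\sigma_{l-1},\sigma_l)\ge\sum_ld(h_l)-2m\varepsilon .
\end{equation}

\emph{Step 2: a maximum principle.} Let $L=3R$, so that $3m\varepsilon L^{2m}=1$. For $n\in\{0,\dots,L\}^m$ define
\[
\Theta(n)=\sum_ln_ld(h_l)-d\Bigl(\sum_ln_lh_l\Bigr),\qquad \psi(n)=\prod_ln_l^2,\qquad F=\Theta-3m\varepsilon\psi .
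\]
Subadditivity gives $\Theta\ge0$, so $F(n)\ge0$ if some $n_l=0$. It also gives $d\le1+L\varepsilon\le2$ on $[0,Lt_*]$, so $F(n)\ge3-2-1=0$ if some $n_l=L$. By \eqref{eq:chain}, $F(1,\dots,1)<0$. Hence $F$ attains its minimum at a point $n$ with $0<n_l<L$ for all $l$.

Put $h=\sum_ln_lh_l$. Two of the $m+1$ vectors $x(\sigma_l+h)-x(\sigma_l)$, say those with indices $i<j$, are normed by the same functional $a$. Let $r=\sigma_j-\sigma_i\le h$. By \eqref{eq:almost} and a regrouping of the four terms,
\[
2d(h)-4\varepsilon\le a\bigl(x(\sigma_j+h)-x(\sigma_i)\bigr)+a\bigl(x(\sigma_i+h)-x(\sigma_j)\bigr)\le d(h+r)+d(h-r).
\]
Let $v$ be the indicator vector of $\{i+1,\dots,j\}$. The last inequality says that $\Theta(n+v)+\Theta(n-v)-2\Theta(n)\le4\varepsilon$. The polynomial $t\mapsto\psi(n+tv)$ has nonnegative coefficients, and its coefficient of $t^2$ is at least $1$. Thus $\psi(n+v)+\psi(n-v)-2\psi(n)\ge2$. It follows that
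\[
F(n+v)+F(n-v)-2F(n)\le4\varepsilon-6m\varepsilon<0,
\]
which contradicts minimality.
\end{proof}

The next lemma places the whole curve in a uniformly pointed cone at its starting point. A qualitative relative is Suzuki's description of the common fixed points of a nonexpansive semigroup through an average of two of its members \cite{Suz}. The weight used in Step~2 is the invariant density of the reflected random walk $t\mapsto|t-t_j|$ \cite{Fel}.

\begin{lemma}[Pointed cone]\label{lem:cone}
For every nonexpansive curve in $E$ there is a linear functional $u$, of dual norm at most $1$, such that $u(x(t)-x(0))\ge\gamma\,d(t)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
We may assume that $x(0)=0$ and that $x$ is not constant.

\emph{Step 1: a single time.} We claim that, whenever $d(t_*)>0$,
\begin{equation}\label{eq:single}
\int_0^{t_*}\bigl(d(t)-\rho(t,t_*)\bigr)^2dt\ge\frac{t_*\,d(t_*)^2}{8J}.
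\end{equation}
Let $h_0=t_*/(2J)$. By Lemma~\ref{lem:return}, the $J+1$ points $x(jh_0)$, $0\le j\le J$, lie in the ball of radius $\kappa d(t_*)$. A volume comparison shows that two of them, at times $t'<t''\le t_*/2$, are within distance $d(t_*)/(4\kappa)$. Lemma~\ref{lem:return}, applied to $x(t'+\cdot)$, gives $\rho(t',t'+h)\le d(t_*)/4$ for $0\le h\le h_0$.

For such $h$, the time $t=t_*-h$ is at least $t'$, so $\rho(t,t_*)\le d(t_*)/4$. Therefore $d(t)-\rho(t,t_*)\ge d(t_*)-2\rho(t,t_*)\ge d(t_*)/2$ on an interval of length $h_0$. This proves \eqref{eq:single}.

\emph{Step 2: positive combinations.} Take $q\le N$ times $0<t_1<\dots<t_q$ with $d(t_j)>0$, and weights $\nu_j>0$. Put $y=\sum_j\nu_jx(t_j)$ and $w_j=\nu_jd(t_j)$. If $a$ norms $x(t)$, then $a(x(t_j))\ge d(t)-\rho(t,t_j)$. Hence
\[
\sum_j\nu_j\bigl(d(t)-\rho(t,t_j)\bigr)\le\|y\|\qquad(t\ge0).
\]
Multiply by $2d(t)$. The identity $2d(d-\rho)=(d-\rho)^2+d^2-\rho^2$ and the bound $\rho(t,t_j)\le d(|t-t_j|)$ give
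\begin{equation}\label{eq:pointwise}
\sum_j\nu_j\bigl(d(t)-\rho(t,t_j)\bigr)^2+\sum_j\nu_j\bigl(d(t)^2-d(|t-t_j|)^2\bigr)\le2\|y\|\,d(t).
\end{equation}
Let $\Psi(t)=\int_0^td(|r|)^2dr$, an odd function on $\R$. The expression
\[
\int_0^{t_i}\bigl(d(t)^2-d(|t-t_j|)^2\bigr)dt=\Psi(t_i)-\Psi(t_j)-\Psi(t_i-t_j)
\]
is antisymmetric in $(i,j)$. Now integrate \eqref{eq:pointwise} over $[0,t_i]$, multiply by $\nu_i$ and sum over $i$. The second double sum vanishes. In the first we keep only the terms $i=j$ and apply \eqref{eq:single}. On the right we apply Lemma~\ref{lem:return}. The result is
\[
\sum_it_iw_i^2\le16\kappa J\|y\|\sum_it_iw_i .
\]
By Cauchy--Schwarz, $t_qw_q^2\le\sum_it_iw_i^2\le(16\kappa J\|y\|)^2\sum_it_i$. Since $\sum_it_i\le Nt_q$, we get $w_q\le B\|y\|$ with $B=16\kappa JN$. Deleting the last term of $y$ leaves a vector of norm at most $(1+B)\|y\|$. Repeating the argument gives
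\[
\sum_jw_j\le B\sum_{l=0}^{q-1}(1+B)^l\|y\|\le\|y\|/\gamma .
\]

\emph{Step 3: separation.} By Carath\'eodory's theorem, every point in the convex hull of $\{x(t)/d(t):d(t)>0\}$ is a vector $y$ as in Step~2 with $\sum_jw_j=1$. This hull therefore misses the open ball of radius $\gamma$. A separating functional of norm $1$ is at least $\gamma$ on the hull.
\end{proof}

\subsection{Construction of the Lyapunov Function}

We measure a point by the widths of its forward orbit. Widths were used by Manselli and Pucci \cite{MP} to bound the length of steepest-descent curves, and we follow the finite-net version in \cite{DDD}. What matters here is that the widths are Lipschitz functions of the initial point.

\begin{proposition}[Lipschitz Lyapunov function]\label{prop:W}
Let $\mathcal S_t$ be the flow of a Lipschitz vector field $V$ on $E$. Suppose that it is nonexpansive and fixes $0$. Then there is a $K_N$-Lipschitz function $W$, with $\|z\|\le W(z)\le K_N\|z\|$, such that every solution of $\dot z=V(z)+\beta(s)$ with integrable $\beta$ satisfies
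\begin{equation}\label{eq:W}
\frac{d}{ds}W(z(s))\le-\|V(z(s))\|+K_N\|\beta(s)\|\qquad\text{for a.e. }s .
\end{equation}
\end{proposition}

\begin{proof}
Choose a $\gamma/2$-net $U$ in the dual unit ball with $|U|\le(1+4/\gamma)^{N-1}$. Set
\[
\omega_u(z)=\sup_{t\ge0}u(\mathcal S_tz)-\inf_{t\ge0}u(\mathcal S_tz),\qquad
W(z)=\|z\|+\frac{2\kappa}{\gamma}\sum_{u\in U}\omega_u(z).
\]
Each $\omega_u$ is nonnegative, vanishes at $0$, and is $2$-Lipschitz by nonexpansiveness. This gives the stated bounds on $W$. The norm and all the $\omega_u$ are nonincreasing along the flow.

Fix $z$ and $h>0$. By Lemma~\ref{lem:cone}, some $u\in U$ satisfies $u(\mathcal S_tz-z)\ge\frac\gamma2\|\mathcal S_tz-z\|$ for all $t$. The infimum of $u$ on the orbit of $z$ is then $u(z)$. By Lemma~\ref{lem:return}, its infimum on the orbit of $\mathcal S_hz$ is at least $u(z)+\frac{\gamma}{2\kappa}\|\mathcal S_hz-z\|$. The supremum does not increase, so
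\[
W(\mathcal S_hz)\le W(z)-\|\mathcal S_hz-z\| .
\]
For almost every $s$, we have $z(s+h)=\mathcal S_hz(s)+h\beta(s)+o(h)$ as $h\downarrow0$. Hence
\[
W(z(s+h))\le W(z(s))-h\|V(z(s))\|+hK_N\|\beta(s)\|+o(h).
\]
Since $W\circ z$ is absolutely continuous, \eqref{eq:W} follows.
\end{proof}

\section{Spectral Dissipation along the Equilibrium Path}\label{sec:main}

\subsection{The Dissipation Estimate}

We now combine the Lyapunov function with the played gap. At positive temperatures there is a second estimate, in which no entropy cost appears. It uses the smallest gap on a ball,
\[
\underline\lambda(k;\bar k)=\min\bigl\{\lambda_2(\Pi^*_\tau(q)):\|q-\bar k\|\le\|k-\bar k\|\bigr\},
\]
and Hadamard's path-lifting argument.

\begin{lemma}[Gap and Hamiltonian increments]\label{lem:lift}
If $\tau_D,\tau_A>0$, then $\underline\lambda(k;\bar k)\,\|k-\bar k\|\le(N-1)\|H(k)-H(\bar k)\|$ for all $k,\bar k$.
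\end{lemma}

\begin{proof}
We work in $E$. Put $v=H(k)-H(\bar k)$ and $R=\|k-\bar k\|$, and suppose that $(N-1)\|v\|<\underline\lambda R$. On the closed ball of radius $R$ about $\bar k$, Lemma~\ref{lem:seneta} shows that $\Pi^*_\tau(q)$ is invertible, with $\|\Pi^*_\tau(q)^{-1}v\|\le(N-1)\|v\|/\underline\lambda<R$. By Peano's theorem, the equation $\dot q=\Pi^*_\tau(q)^{-1}v$ with $q(0)=\bar k$ has a solution on $[0,1]$ inside the open ball. Then $q(1)\ne k$. Since $DH=\Pi^*_\tau$, we also have $H(q(1))=H(k)$.

It follows that the average $\bar\Pi$ of $\Pi^*_\tau$ over the segment from $q(1)$ to $k$ is singular on $E$. A generator is invertible on $E$ exactly when some regime is accessible from all the others. The generator $\Pi^*_\tau(k)$ has this property. By continuity, each of its positive rates is also positive in $\bar\Pi$. Thus $\bar\Pi$ is invertible, a contradiction.
\end{proof}

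\begin{theorem}[Spectral dissipation without structural assumptions]\label{thm:main}
Let $C_N\le\exp(O(N^7\log N))$ be the constant in \eqref{eq:const}, and consider any equilibrium path in the sense of Definition~\ref{def:path}.
\begin{enumerate}
\item[(i)] \emph{(Played gap.)} For all $\tau_D,\tau_A\ge0$ and all $s\in[0,T]$,
\begin{equation}\label{eq:main}
\|k(s)\|\le C_N\,e^{-\Gamma(0,s)/C_N}\|k(0)\|+C_N\int_0^se^{-\Gamma(r,s)/C_N}\bigl(\|b(r)\|+\|e(r)\|\bigr)\,dr .
\end{equation}
\item[(ii)] \emph{(Entropy-free form.)} Suppose that $\tau_D,\tau_A>0$. Fix $\bar k\in\R^N$ and put $\underline\Gamma(r,s)=\int_r^s\underline\lambda(k(u);\bar k)\,du$. Then, for all $s\in[0,T]$,
\begin{equation}\label{eq:main2}
\|k(s)-\bar k\|\le C_N\,e^{-\underline\Gamma(0,s)/C_N}\|k(0)-\bar k\|+C_N\int_0^se^{-\underline\Gamma(r,s)/C_N}\|b(r)+H(\bar k)\|\,dr .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
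(i) By Lemma~\ref{lem:nonexp}, Proposition~\ref{prop:W} applies with $V=H$ and $\beta=b$. From \eqref{eq:split}, Lemma~\ref{lem:seneta} and $W\le K_N\|\cdot\|$, we obtain
\[
\|H(k)\|\ge\|\Pi k\|-\|e\|\ge\frac{\lambda_2(\Pi)}{N-1}\|k\|-\|e\|\ge\frac{\lambda_2(\Pi)}{C_N}W(k)-\|e\| .
\]
Substitution in \eqref{eq:W} gives, almost everywhere,
\begin{equation}\label{eq:diff}
\frac{d}{ds}W(k(s))\le-\frac{\lambda_2(\Pi(s))}{C_N}\,W(k(s))+K_N\|b(s)\|+\|e(s)\| .
\end{equation}
Multiply by $e^{\Gamma(0,s)/C_N}$ and integrate. Since $\|\cdot\|\le W\le K_N\|\cdot\|$ and $1\le K_N\le C_N$, this yields \eqref{eq:main}.

(ii) Apply Proposition~\ref{prop:W} to $z=k-\bar k$, with $V(z)=H(\bar k+z)-H(\bar k)$ and $\beta=b+H(\bar k)$. Lemma~\ref{lem:lift} gives $\|V(z)\|\ge\underline\lambda(k;\bar k)W(z)/C_N$. Integrate as in (i).
\end{proof}

Inequality \eqref{eq:diff} takes the place of the energy inequality in \cite{PZ}. Part (i) involves only the generators that are actually played. They may be reducible, their invariant distributions may move arbitrarily, and their gap may vanish on part of the horizon. With $\bar k=0$, part (ii) has the source $\|b\|$ alone. If $\bar k$ solves the ergodic equation $b_\infty+H(\bar k)\in\R\one$ for some vector $b_\infty$, then part (ii) is a turnpike estimate with source $\|b-b_\infty\|$.

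\subsection{Case Study: The Coupled Riccati System}

Theorem~\ref{thm:main} allows any integrable source, so the feedback of $k$ on the Riccati flow causes no difficulty. A common supersolution then gives a bound that is independent of the horizon.

\begin{corollary}[Horizon-uniform disagreement]\label{cor:LQ}
Consider a solution of the LQ model on $[0,T]$. Suppose that a symmetric matrix $\bar P$ satisfies $\bar P\succeq Q_{T,i}$ and $\mathcal R_i(\bar P)\preceq0$ for all $i$, and that $\lambda_2(\Pi(s))\ge\lambda_*>0$ along the path. Then
\[
\sup_{s\le T}\|k(s)\|\le\frac{C_N^2}{\lambda_*}\Bigl(\Tr\bar P+\tau_D\log|\mathcal A_D|+\tau_A\log|\mathcal A_A|\Bigr).
\]
If $\lambda_2(\Pi^*_\tau(q))\ge\lambda_*$ for all $q\in\R^N$, the two entropy terms can be omitted.
\end{corollary}

\begin{proof}
Both $X_i=P_i$ and $X_i=\bar P-P_i$ solve a system of the form
\[
\dot X_i=F_i^\top X_i+X_iF_i+\sum_{j\ne i}\Pi_{ij}X_j+Y_i,\qquad X_i(0)\succeq0,\quad Y_i\succeq0 .
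\]
In the first case, $F_i=A_i-\frac12\Sigma_i^{ctrl}P_i+\frac12\Pi_{ii}I$ and $Y_i=Q_i$. In the second, $F_i=A_i-\frac12\Sigma_i^{ctrl}(\bar P+P_i)+\frac12\Pi_{ii}I$ and $Y_i=-\mathcal R_i(\bar P)$. Variation of constants and Picard iteration in the coupling term show that $X_i\succeq0$. Thus $0\preceq P_i\preceq\bar P$, and $\|b\|\le\Tr\bar P$. Also $-\tau_D\log|\mathcal A_D|\le e_i\le\tau_A\log|\mathcal A_A|$. The first claim follows from \eqref{eq:main}, and the second from \eqref{eq:main2} with $\bar k=0$.
\end{proof}

\subsection{Relation to Reversible and Dobrushin-Type Estimates}

The closest result is \eqref{eq:PZ}. Theorem~\ref{thm:main} keeps its pathwise form and its linear dependence on the gap, and removes its hypotheses. Where those hypotheses hold, \eqref{eq:PZ} has the better rate and allows cancellation between $b$ and $e$, so it is not a formal consequence of \eqref{eq:main}. Section~\ref{sec:sharp} shows that, in general, neither this cancellation nor a constant independent of $N$ can be retained.

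Gaubert and Qu \cite{GQ} identify the contraction rate of a nonlinear flow in the oscillation seminorm with a Dobrushin coefficient of its Jacobian. For a generator, that coefficient is
\[
\min_{i\ne j}\Bigl(\mu_{ij}+\mu_{ji}+\sum_{l\ne i,j}\min\{\mu_{il},\mu_{jl}\}\Bigr).
\]
It needs no invariant distribution, but it vanishes as soon as two regimes are not adjacent and have no common successor. This happens for every birth--death chain on four or more regimes, however large the gap.

The ergodicity criteria of \cite{AGH}, the contraction estimates of \cite{AGNT} and the one-player convergence theorem of \cite{GM} do not need reversibility either. They concern time-independent rewards and impose connectivity conditions on the model as a whole. Estimate \eqref{eq:main} allows a time-dependent source and uses only the spectrum along the played path. The spectral estimates of \cite{SZ19,SCZ,Mou} apply to exogenous sequences of kernels and have far better constants, but they restrict how the invariant measure moves.

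\section{Sharpness: Two Adversarial Constructions}\label{sec:sharp}

In both constructions we prescribe a Lipschitz path $k$ and define the source by $b=\dot k-H(k)$.

\subsection{The Two Sources Cannot Be Combined}

By \eqref{eq:split}, the outer equation can be written as $\dot k=\Pi k+(b+e)$. The field $k\mapsto\Pi^*_\tau(k)k$ is a Boltzmann average, and such averages need not be nonexpansive \cite{AL}. We use this to build an almost free cycle along which the gap accumulates.

\begin{proposition}[Failure of the combined estimate]\label{prop:cancel}
For every $C\ge1$ there is an instance of the LQ model with $N=4$, positive temperatures and irreducible generators, and a horizon $T$, such that
\begin{equation}\label{eq:fail}
\|k(T)\|>C\int_0^Te^{-\Gamma(r,T)/C}\,\|b(r)+e(r)\|\,dr .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the game.} Fix $0<h<1/4$ and a large integer $M$. The stabilizer has one action. Regime $3$ is absorbing, and regime $4$ jumps to $1$ at rate $1/h$. In regime $1$ the attacker chooses \emph{on} (jump to $2$ at rate $1$ and to $4$ at rate $1/h$) or \emph{off} (no jumps). In regime $2$ the attacker chooses \emph{up} (jump to $1$ at rate $1$) or one of $M$ copies of \emph{down} (jump to $3$ at rate $1$).

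Let $\mathcal A_A$ be the product of these two lists, and set $\tau_D=\tau_A=1/\log M$. The optimal mixed actions are Gibbs distributions. The odds of \emph{on} against \emph{off} in regime $1$, and of \emph{down} against \emph{up} in regime $2$, are respectively
\[
M^{\,k_2-k_1+(k_4-k_1)/h}\qquad\text{and}\qquad M^{\,1+k_3-k_1}.
\]

\emph{Step 2: a cycle.} On the first leg, $k=(0,-z,h^2-1,3h^2)$, and $z$ increases from $h$ to $2h$ at unit speed. As $M\to\infty$, play converges uniformly to (\emph{on}, \emph{down}). In the limit,
\[
\dot k-\Pi k=(z-3h,\,-h^2-z,\,0,\,3h)=O(h).
\]
The limiting eigenvalues of $-\Pi$ on $E$ are $1$ and two positive numbers with product $1/h$ and sum $1+2/h$. The limiting gap is therefore at least $1/(2+h)>1/3$.

On the second leg, $k=(0,-z,-h^2-1,0)$, and $z$ decreases from $2h$ to $h$ according to $\dot z=-z$. Play converges uniformly to (\emph{off}, \emph{up}), and in the limit $\dot k=\Pi k$.

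Join the two legs into a cycle by two segments of length $O(h^2)$, each traversed in time $h^2$. On these segments $\|\Pi k\|=O(1)$. Recall that $b+e=\dot k-\Pi k$. Thus there is an absolute constant $c_0$ such that, for each $h$ and all large $M$, one lap satisfies
\[
\int\lambda_2(\Pi)\ge h/4,\qquad\int\|b+e\|\le c_0h^2,\qquad\|k\|\ge1/2 .
\]
Start at $k(0)=0$, move to the cycle along a segment, and run $\ell$ laps. As $\ell\to\infty$, the upper limit of the right side of \eqref{eq:fail} is at most $Cc_0h^2/(1-e^{-h/(4C)})$. This is less than $1/4$ for small $h$. Hence \eqref{eq:fail} holds for suitable $h$, $M$ and $\ell$, with the source $b=\dot k-H(k)$. Adding a small baseline rate to every transition does not change the odds. It makes all generators irreducible and, by continuity, preserves \eqref{eq:fail} for the same path.

\emph{Step 3: a Riccati source.} Let $\Phi$ solve $\dot\Phi=\Pi^*_\tau(k)\Phi$ with $\Phi(0)=I$, and put $y=\Phi^{-1}b$. Then $(k,\Phi)$ solves
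\begin{equation}\label{eq:aux}
\dot k=\Phi y+H(k),\qquad\dot\Phi=\Pi^*_\tau(k)\Phi .
\end{equation}
Here $\Pi^*_\tau$ is Lipschitz and $\Phi$ is always a stochastic matrix. By Gr\"onwall's inequality, the solution of \eqref{eq:aux} depends continuously, in the uniform norm, on $y\in L^1([0,T];\R^4)$. So both sides of \eqref{eq:fail}, with $b=\Phi y$, are continuous in $y$.

By the Weierstrass theorem we may therefore assume that $y(s)=\sum_{l=1}^ne^{ls}p_l$ with $p_l\in\R^4$. Adding multiples of $\one$ to the $p_l$ changes $b$ and $k$ only by multiples of $\one$, so we may also assume $p_l\ge0$. Take
\[
A_i=\tfrac12\diag(1,\dots,n),\qquad B_i=0,\quad D_i=0,\quad Q_i=0,\qquad Q_{T,i}=\diag(p_{1,i},\dots,p_{n,i}).
\]
The solution $P_i$ of \eqref{eq:riccati} is diagonal, with $l$-th entry $e^{ls}(\Phi(s)p_l)_i$. Hence $\Tr P_i=(\Phi y)_i$, and the path solves the LQ model.
\end{proof}

In particular, \eqref{eq:main} has no analogue for a general linear system $\dot k=\Pi(s)k+\phi(s)$. Theorem~\ref{thm:main} depends on the generator being selected by the game.

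\subsection{The Constant Must Grow Exponentially}

The second construction moves a tight cluster of regime values through exponentially many configurations. Each move accumulates a gap of order $\delta$ and needs a source of order only $\delta^2\log(1/\delta)$.

\begin{proposition}[Exponential lower bound]\label{prop:lower}
Let $N$ be sufficiently large. Suppose that \eqref{eq:main} holds, with a constant $C$ in place of $C_N$, for every equilibrium path of every $N$-regime game with $\tau_D=\tau_A=0$. Then $C\ge2^{N/9}$.
\end{proposition}

\begin{proof}
Let $n=\lfloor(N-1)/2\rfloor$, $L=2^n-1$ and $\delta=L^{-2/3}$. We use an absorbing regime $0$, with value $k_0=0$, and $n$ pairs of regimes. If $N$ is even, the spare regime has value $0$ and jumps to regime $0$ at rate $1$. It contributes only the eigenvalue $1$ and affects none of the bounds below.

\emph{Step 1: the game.} A \emph{configuration} gives one member of each pair the high value $1+\delta$ and the other the low value $1$. List the configurations as $v_0,\dots,v_L$ in a Gray code, so that consecutive ones differ in one pair.

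Fix $0\le p<L$. Let $i$ be the regime that falls from $v_p$ to $v_{p+1}$, and let $i'$ be the one that rises. Let $I_+$ and $I_-$ be the other high and low regimes of $v_p$. Let $\Omega_p$ be the square of vectors that agree with $v_p$ outside $\{i,i'\}$ and have $k_i,k_{i'}\in[1,1+\delta]$. Define $H^p_0=0$ and
\begin{align*}
H^p_{i'}(k)&=\Bigl[\min_{l\in I_+}(k_l-k_{i'})\Bigr]^+,\\
H^p_i(k)&=-\Bigl[\min\Bigl\{\delta(k_i-k_0),\ 4\min_{l\in I_-}(k_i-k_l)\Bigr\}\Bigr]^+,\\
H^p_j(k)&=\delta\Bigl[\min_{l\in I_+\cup\{i\}}(k_l-k_j)\Bigr]^+&&(j\in I_-),\\
H^p_j(k)&=-\delta\Bigl[\min\Bigl\{\min_{l\in I_-}(k_j-k_l),\ 2(k_j-k_{i'})\Bigr\}\Bigr]^+&&(j\in I_+).
\end{align*}
The entry in any row $j\neq0$ is built from forms $c(k_l-k_j)$ with $c>0$, and each form represents a jump from $j$ to $l$ at rate $c$. The entry is the value of a matrix game in which one player chooses the form and the other switches the jump on or off. The attacker holds the switch in the nonnegative rows, and the stabilizer holds it in the nonpositive rows. Each such game has a pure saddle point, and we select one with the jump off whenever the value is zero.

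Taking products of action sets and adding rates, we find that
\[
H=\sum_{p=0}^{L-1}\eta^pH^p
\]
has the form \eqref{eq:H} at zero temperature. The parameter $\eta\in(0,1)$ will be small.

We claim that $H^p=0$ on $\Omega_q$ unless $q\in\{p-1,p\}$. The only configurations in $\Omega_q$ are $v_q$ and $v_{q+1}$. For $q\notin\{p-1,p\}$, some pair that is frozen on $\Omega_q$ is therefore oriented opposite to $v_p$. Either $i$ is low and $i'$ is high, or some member of $I_+$ is low and some member of $I_-$ is high. In both cases all four brackets vanish. Hence $H=\eta^p(H^p+\eta H^{p+1})$ on $\Omega_p$, where $H^L=0$, and only these two terms contribute to the played generator.

\emph{Step 2: one move.} Start at $v_p$, and let $\theta$ be the elapsed time multiplied by $\eta^p$. In this time scale, let $k_i$ and $k_{i'}$ follow $H^p$, and hold the other coordinates fixed. Writing $k_i=1+\delta\alpha$ and $k_{i'}=1+\delta-\delta\beta$, we have
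\[
\frac{d\alpha}{d\theta}=-\min\{1+\delta\alpha,\,4\alpha\},\qquad\frac{d\beta}{d\theta}=-\beta,\qquad\alpha(0)=\beta(0)=1 .
\]
Thus $0<\alpha,\beta\le e^{-\theta}$, and both lie in $(1/2,1)$ for $0<\theta<1/4$.

On that interval $H^p$ selects the following jumps: from $i'$ into $I_+$ at rate $1$, from each regime of $I_+$ into $I_-$ at rate $\delta$, from each regime of $I_-$ to $i$ at rate $\delta$, and from $i$ to $0$ at rate $\delta$. This generator is triangular in a suitable order and has gap $\delta$. There are finitely many pure generators, and eigenvalues are continuous. For small $\eta$ the played gap on this interval is therefore at least $\eta^p\delta/2$. The move adds at least $\delta/8$ to $\Gamma$.

The rows held fixed satisfy $|H^p_j|\le\delta^2$ on $\Omega_p$. For small $\eta$ it follows that $\|b\|\le3\eta^p\delta^2$. Stop at $\theta=\log(1/\delta)$, when $\|k-v_{p+1}\|\le2\delta^2$. Then move to $v_{p+1}$ along a segment, fast enough that this adds at most $3\delta^2$ to $\int\|b\|$. The whole move has $\int\|b\|\le3\delta^2(1+\log(1/\delta))$.

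\emph{Step 3: conclusion.} Concatenate the $L$ moves. Along the path $1\le\|k\|\le2$ and $e=0$. The assumed estimate gives
\[
1\le2C\exp\Bigl(-\frac{L^{1/3}}{8C}\Bigr)+3CL^{-1/3}(1+\log L).
\]
If $C\le L^{1/4}$, the right side is less than $1$ for large $N$. Hence $C>L^{1/4}\ge2^{N/9}$ for large $N$.
\end{proof}

\section{Conclusion}\label{sec:concl}

In every finite outer game, the spectral gap of the played generator dissipates regime-value disagreement, up to a factor that depends only on the number of regimes. Irreducibility, reversibility and a common invariant distribution are not needed, so the estimate covers attacks that change the occupancy of the regimes. In exchange, the Riccati and entropy sources must be charged separately, and over the full class considered here the factor is at least exponential in $N$.

The constant \eqref{eq:const} is too large for numerical use, and the optimal constant is located only between $2^{N/9}$ and $\exp(O(N^7\log N))$. Narrowing this range is one open question. Another is whether a polynomial constant holds for one-player problems, or for games with polynomially many actions. Proposition~\ref{prop:lower} excludes neither possibility.

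\end{document}
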